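# Smooth but Nowhere Analytic Kullback-Leibler Distances between Probabilistic Grammars and Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the Kullback-Leibler distance between a probabilistic context-free grammar and a probabilistic finite automaton depends on the probabilities. We assume positive probabilities, finite expected derivation length, and an automaton that accepts the language of the grammar. The distance is then infinitely differentiable. It is jointly analytic at a point exactly when the string probabilities of both models have a common zero-free complex neighbourhood there. For the grammar with all rules in Chomsky normal form over at least two nonterminals and three terminals, this fails at every point. Its entropy and its distance to any such automaton are nowhere analytic, and have no closed form on any open set of rule probabilities.

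## 1 Introduction

Probabilistic context-free grammars (PCFGs) and probabilistic finite automata (PFAs) are commonly compared by the Kullback-Leibler (KL) distance, which is a cross-entropy minus an entropy. It was shown by (Nederhof and Satta, 2004) that the cross-entropy of a PCFG and a deterministic PFA has a closed form, built from logarithms and solutions of polynomial equations.

For the entropy of the PCFG, that paper observes that it equals the derivational entropy precisely when the grammar is unambiguous. There can therefore be no closed form for which this equality is decidable. Later negative results also concern algorithms. The KL distance is PSPACE-hard for arbitrary PFAs (Cortes et al., 2008), and its finiteness is undecidable for two PCFGs (de la Higuera et al., 2014).

None of this says anything about a fixed grammar. Training by the inside-outside algorithm, for example, often starts from the *dense* grammar, which has every rule in Chomsky normal form (Lari and Young, 1990). Its ambiguity and its language are not in doubt. Is there a formula for its entropy? Is the entropy at least analytic, that is, locally the sum of its Taylor series in the rule probabilities?

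Earlier work might suggest that it is. The entropy rate of a hidden Markov chain with positive transition probabilities is analytic (Han and Marcus, 2006). The same authors characterize analyticity for a special class of binary chains. For random dense grammars a phase transition was reported by (DeGiuli, 2019), but (Nakaishi and Hukushima, 2022) showed that averages of quantities involving finitely many tree nodes are analytic.

We show that the answer is negative everywhere. With at least two nonterminals and three terminals, the entropy of the dense grammar is analytic at no assignment of positive probabilities with finite expected derivation length. The same holds for its KL distance to any fixed PFA that accepts its language, even a PFA with one state. Yet these functions are infinitely differentiable, and their counterparts for dense automata are analytic.

The proof has two parts. The first is a necessary and sufficient condition for analyticity, valid for grammars of any form and any degree of ambiguity. It is stated in terms of complex zeros, an idea due to (Yang and Lee, 1952). The mechanism, by which exponentially rare strings destroy analyticity, is that found in disordered magnets by (Griffiths, 1969). The second part shows that the condition fails for dense grammars. Informally, a rare terminal acts as a weak opening or closing bracket. We balance two such terminals so that an arbitrarily small change of probabilities makes the two halves of a long string pair up.

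Section 2 fixes notation, and Section 3 derives the condition for analyticity. Section 4 studies periodic strings by intersecting the grammar with a cycle. Section 5 treats cycles in which almost all terminals are equal. Section 6 applies this to the KL distance, and Section 7 lists what remains open.

## 2 Preliminaries

Let $G=(\Sigma,N,S,R)$ be a context-free grammar without useless nonterminals. A *weighting* $x$ assigns a complex number to each rule. The weight $x(d)$ of a complete left-most derivation $d$ is the product of the weights of its rules. We write $x(w)$ for the total weight of the derivations of $w$, and put $Z_G(x)=\sum_w x(w)$ and $\langle w\rangle=|w|+1$. The letters $c$ and $C$ denote positive constants that may change between occurrences.

A weighting $p$ is *admissible* if it is positive, proper and consistent, and has finite expected derivation length. We then write $G_p$ for the PCFG. We use the standard theory of subcritical grammars; see (Booth and Thompson, 1973; Chi, 1999). The admissible weightings form an open subset of the proper ones, and under each of them the derivation length has an exponential tail. Further, each $w\in L(G)$ has a derivation of length $O(\langle w\rangle)$. So there are $\varepsilon>0$ and a complex neighbourhood of $p$ on which

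$$\sum_d \sup_x|x(d)|\,e^{\varepsilon|d|}<\infty,\qquad x(w)\ge e^{-C\langle w\rangle}\quad(x\text{ real},\ w\in L(G)).\tag{1}$$

We treat an automaton as a grammar with a rule $s\to at$ for each transition and a rule $s\to\epsilon$ for each final state. A grammar is *dense* if its rules are exactly all $A\to A'A''$ and all $A\to a$. An automaton is *dense* if it has all transitions and all its states are final.

Let $M$ be an automaton, or any second grammar without useless nonterminals, with $L(G)\subseteq L(M)$. Let $q$ be admissible for $M$. With sums over $w\in L(G)$, the entropy, cross-entropy and KL distance are

$$H(G_p)=-\sum_w p(w)\log p(w),\qquad H(G_p\|M_q)=-\sum_w p(w)\log q(w),$$

$$D(G_p\|M_q)=H(G_p\|M_q)-H(G_p).$$

It is convenient to drop properness. A real weighting $x$ near $p$ can be renormalized to an admissible $\hat x$ with $\hat x(w)=x(w)/Z_G(x)$ (Chi, 1999). Each rule is multiplied by the total inside weights of its right-hand nonterminals and divided by that of its left-hand side. This map is analytic, and it fixes admissible weightings. For $(x,y)$ near $(p,q)$, define

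$$F_{\alpha,\beta}(x,y)=\sum_w x(w)\bigl(\alpha\log x(w)+\beta\log y(w)\bigr).$$

Then

$$H(G_{\hat x})=\log Z_G(x)-\frac{F_{1,0}}{Z_G(x)},\qquad H(G_{\hat x}\|M_{\hat y})=\log Z_M(y)-\frac{F_{0,1}}{Z_G(x)}.$$

Thus the entropy, cross-entropy and KL distance are analytic at $(p,q)$ exactly when $F_{1,0}$, $F_{0,1}$ and $F_{1,-1}$ are, respectively.

## 3 Zeros of string probabilities

In this section we determine the regularity of $F=F_{\alpha,\beta}$. We call $G$ *zero-free at $p$* if there is one complex neighbourhood of $p$ on which $x(w)\ne0$ for all $w\in L(G)$. We define "$M$ is zero-free at $q$" in the same way, again using only the strings of $L(G)$.

We begin with smoothness. For real $x$ near $p$, let $E_w$ be the expectation over derivations of $w$ with probabilities $x(d)/x(w)$. By (1), $E_we^{\varepsilon|d|}\le e^{C\langle w\rangle}$. Suppose the complex weighting $x'$ differs from $x$ on each rule by a relative error of at most $\varepsilon\delta/\langle w\rangle$. For a small constant $\delta$, Jensen's inequality gives

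$$|x'(w)/x(w)-1|\le E_we^{\varepsilon\delta|d|/\langle w\rangle}-1\le e^{C\delta}-1\le\tfrac12.$$

The same applies to $y$. The term of $w$ in $F$ is therefore holomorphic on a polydisc of radius $c/\langle w\rangle$ about $(x,y)$, and is bounded there by $C\langle w\rangle x(w)$. By Cauchy's estimate, its derivatives of order $k$ are bounded by $C^{k+1}k!\langle w\rangle^{k+1}x(w)$. By (1) these bounds are uniformly summable, with sum at most $C^{k+1}(k!)^2$.

Next suppose that $G$ is zero-free at $p$. On a small ball, $\log x(w)$ is holomorphic, its real part is bounded above uniformly in $w$, and its value at the centre is $O(\langle w\rangle)$. The Borel-Carathéodory inequality gives

$$|\log x(w)|\le C\langle w\rangle\tag{2}$$

on the ball of half the radius. The series $F_{1,0}$ converges uniformly there, so it is analytic. Likewise, $F_{0,1}$ is analytic if $M$ is zero-free at $q$.

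For the converse we must exclude cancellation between the singularities of infinitely many strings. We do this by separating the strings by length, using a classical method for separately analytic functions (Siciak, 1969). Write $\theta=(x,y)$ and assume that $F$ is analytic at $\theta_0=(p,q)$. Let $F^{[n]}$ be the part of $F$ with $|w|=n$, and put

$$\Psi(z,\theta)=\sum_nF^{[n]}(\theta)z^n.$$

By (1), for real $\theta$ near $\theta_0$ this is holomorphic in $z$ and uniformly bounded on a disc $|z|<R_1$, where $R_1>1$.

Let $x_z$ arise from $x$ by multiplying each rule weight by $z$ once for each terminal occurrence in the rule. Then $x_z(w)=z^{|w|}x(w)$, and for real $z$ near 1,

$$\Psi(z,\theta)=F(x_z,y)-\alpha\log z\sum_w|w|\,x_z(w).$$

Hence $\Psi$ also extends holomorphically to a complex neighbourhood of $(1,\theta_0)$.

On a small real cube centred at $\theta_0$, expand $\Psi(z,\cdot)$ in products of Chebyshev polynomials, with coefficients $b_\nu(z)$ for multi-indices $\nu$. As integrals of $\Psi$, these are holomorphic and uniformly bounded for $|z|<R_1$. Bernstein's theorem says that a bounded holomorphic extension to a neighbourhood of the cube gives coefficients $O(e^{-c|\nu|})$. Conversely, such coefficients give an extension to a neighbourhood that depends only on $c$ and the cube.

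Thus $|b_\nu(z)|\le Ce^{-c|\nu|}$ on a small disc about $z=1$. By the two-constants theorem this holds on all of $|z|\le1$, with a smaller $c$. The coefficient of $z^n$ in $b_\nu$ obeys the same bound, and it is the $\nu$-th Chebyshev coefficient of $F^{[n]}$. So all the $F^{[n]}$ extend holomorphically to one ball about $\theta_0$. We shrink this ball so that all $x(w)$ and $y(w)$ are holomorphic on it too.

Suppose that $\alpha\ne0$ and that some string of $L(G)$, of length $n$, has weight zero at a point $(x^*,q)$ of this ball. Restrict to the line $x=p+\zeta(x^*-p)$, $y=q$. Among the zeros of the finitely many $x(w)$ with $w\in L(G)$ and $|w|=n$, choose $\zeta_0$ of least modulus. Let $m_w\ge0$ be its multiplicity in $x(w)$. For $\zeta$ near $\zeta_0$ with $|\zeta|<|\zeta_0|$,

$$F^{[n]}=\alpha\Bigl(\sum_{|w|=n}m_w\,x(w)\Bigr)\log(\zeta-\zeta_0)+(\text{a function holomorphic at }\zeta_0).$$

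The sum in parentheses is not identically zero, as it is positive at $\zeta=0$. So $\log(\zeta-\zeta_0)$ would be meromorphic at $\zeta_0$, which is impossible. Hence $G$ is zero-free at $p$. If $\beta\neq0$, the same argument with $x=p$ fixed shows that $M$ is zero-free at $q$; the coefficient of the logarithm is then $\beta\sum m_wp(w)$. We have proved the following.

**Theorem 1.** *Let $L(G)\subseteq L(M)$, and let $p$ and $q$ be admissible. Near $(p,q)$, the entropy, cross-entropy and KL distance are infinitely differentiable, with derivatives of order $k$ bounded by $C^{k+1}(k!)^2$. Moreover:*

- *the entropy is analytic at $p$ if and only if $G$ is zero-free at $p$;*
- *the cross-entropy is jointly analytic at $(p,q)$ if and only if $M$ is zero-free at $q$;*
- *the KL distance is jointly analytic at $(p,q)$ if and only if both conditions hold.*

Bounds of order $(k!)^2$ are known for disordered spin systems (Gielis and Maes, 1995). In our setting the exponent 2 is optimal. Take $S\to A\mid A'$, $A\to aA\mid a$ and $A'\to aA'\mid a$. Give the two recursive rules the weights $e^{t}/2$ and $e^{-t}/2$, and all others the weight $1/2$. Up to an analytic term,

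$$F_{1,0}=\sum_{n\ge0}2^{-n-1}\psi(nt),\qquad\psi(t)=\cosh t\cdot\log\cosh t.$$

The $k$-th derivative of this series at 0 is $\psi^{(k)}(0)\sum_n2^{-n-1}n^k$. The last sum is at least $2^{-k-1}k^k$, and $\psi$ has radius of convergence $\pi/2$. So the derivative exceeds $c^k(k!)^2$ in modulus for infinitely many $k$.

## 4 Intersection with cycles

In this section and the next, $G$ is dense and $x$ is a positive weighting, not necessarily proper. Our aim here is to find out when the weight of $u^kv^l$ is exponentially larger than the product of the weights of $u^k$ and $v^l$.

The binary rules define a bilinear map on vectors indexed by $N$:

$$B(f,f')_A=\sum_{A',A''}x(A\to A'A'')\,f_{A'}f'_{A''}.$$

We identify a terminal $a$ with the vector $e_a=(x(A\to a))_A$, and we allow strings of arbitrary positive vectors. Their inside weights are given by $\mathit{in}(f)=f$ for a single vector, and otherwise by

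$$\mathit{in}(w)=\sum_{w=w'w''}B(\mathit{in}(w'),\mathit{in}(w'')),$$

with $w'$ and $w''$ non-empty. We still write $x(w)$ for $\mathit{in}(w)_S$. For strings over a fixed finite set of vectors, positivity implies that the components of $\mathit{in}(w)$ agree up to bounded factors. Also,

$$x(ww')\ge x(S\to SS)\,x(w)\,x(w').\tag{3}$$

A *cycle* is a string $u=u_0\cdots u_{n-1}$ whose indices are read modulo $n$. By (3) and Fekete's lemma, the limit $\lambda(u)=\lim_k x(u^k)^{1/k}$ exists, and $x(u^k)\le C\lambda(u)^k$. This limit is positive and finite. It is continuous in $u$, because changing all entries of $u$ by factors within $e^{\pm\delta}$ changes it by a factor within $e^{\pm n\delta}$. We call $u$ *critical* if $\lambda(u)=1$. Any cycle is made critical by dividing $u_0$ by $\lambda(u)$.

We now intersect $G$ with the $n$-state automaton that reads $u$ cyclically, as in (Bar-Hillel et al., 1964). For $n\times n$ matrices with vector entries, define

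$$(Y*Y')(i,j)=\sum_kB(Y(i,k),Y'(k,j)).$$

Let $[f]_i$ be the matrix with $f$ at $(i,i+1)$ and zero elsewhere. The inside weights of the intersection are

$$X_u(z)(i,j)=\sum_{h\ge1,\ i+h\equiv j}z^h\,\mathit{in}(u_i\cdots u_{i+h-1}).$$

They form the least non-negative solution of

$$X=z\sum_i[u_i]_i+X*X.\tag{4}$$

Each factor of $uuu\cdots$ extends to a power of $u$ by fewer than $n$ symbols on either side. By (3), every entry of $X_u(z)$ is therefore at most a constant times $X_u(z)(0,0)_S=\sum_{k\ge1}z^{nk}x(u^k)$, locally uniformly in $u$ and $z>0$. So for critical $u$ the radius of convergence is 1.

We use the Drmota-Lalley-Woods theorem (Flajolet and Sedgewick, 2009, Theorem VII.6 and its proof). It concerns nonlinear, strongly connected polynomial systems with non-negative coefficients that determine their power series solution by iteration, as (4) does. The solution is finite at its radius of convergence, and the Jacobian there has spectral radius 1. If the solution is aperiodic, this point is its only singularity on the circle of convergence, and is a square-root singularity of every component.

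For critical cycles $u$ and $v$ of length $n$, put $X_u=X_u(1)$. Let $\rho(u,v)$ be the spectral radius of the non-negative irreducible operator

$$T_{uv}Y=X_u*Y+Y*X_v.$$

The theorem just quoted gives $\rho(u,u)=1$.

The matrix $X_u$ depends continuously on the critical cycle $u$. Indeed, (4) gives $X_u(0,0)_S\le1/x(S\to SS)$, so $X_u$ is locally bounded. Let $X'$ be a limit point of $X_{u'}$ as $u'\to u$. Then $X'$ solves (4) at $z=1$, and $T'Y=X'*Y+Y*X'$ has spectral radius 1. The difference $Y=X'-X_u\ge0$ satisfies $Y=T'Y-Y*Y$. Applying a positive left eigenvector of $T'$ gives $Y*Y=0$. Then $Y=T'Y$, so $Y$ is zero or strictly positive, and $Y*Y=0$ forces $Y=0$. It follows that $\rho(u,v)$ is continuous too.

For $k,l\ge1$, define

$$g_{kl}=\frac1{k+l}\log\frac{x(u^kv^l)}{x(u^k)\,x(v^l)}.$$

This is unchanged if any $u_i$ or $v_i$ is multiplied by a positive scalar.

Let $Y(z)(i,j)$ be the sum of $z^{|ww'|}\mathit{in}(ww')$ over non-empty $w$ read along $u$ from state $i$ to state 0, and non-empty $w'$ read along $v$ from state 0 to state $j$. The top rule splits $ww'$ inside $w$, inside $w'$, or between the two. Hence $Y(z)=\sum_{h\ge0}T(z)^hY_0$, where

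$$T(z)Y=X_u(z)*Y+Y*X_v(z),\qquad Y_0(i,j)=B\bigl(X_u(z)(i,0),X_v(z)(0,j)\bigr)>0.$$

Note that $Y(z)(0,0)_S=\sum_{k,l}z^{n(k+l)}x(u^kv^l)$.

If $\rho(u,v)<1$, this sum is finite at $z=1$, so $x(u^kv^l)$ is bounded. If $\rho(u,v)>1$, it diverges for some $z<1$, so $x(u^kv^l)$ grows exponentially along a sequence of pairs. Together with (3) and $\log x(u^k),\log x(v^k)=o(k)$, this gives, as $k+l\to\infty$,

$$\rho(u,v)<1\ \Rightarrow\ g_{kl}\to0,\qquad\quad\rho(u,v)>1\ \Rightarrow\ \limsup g_{kl}>0.\tag{5}$$

A similar binding of the two halves of a string occurs in the RNA model of (Bundschuh and Hwa, 1999). Our task is to produce the transition near every given weighting.

## 5 Sparse cycles

Here we compute $\rho(u,v)$ to first order for cycles that consist almost entirely of one terminal $a$.

Let $e$ be the multiple of $e_a$ that is critical as a cycle of length 1, and put

$$\Phi(\zeta)=\sum_{h\ge1}\zeta^h\mathit{in}(e^h),\qquad J(\zeta,\xi)f=B(\Phi(\zeta),f)+B(f,\Phi(\xi)).$$

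The positive matrix $J=J(1,1)$ has spectral radius 1. Let $\ell$ and $r$ be positive left and right eigenvectors, with $\ell r=1$.

For a positive vector $f$, let $\tilde f=(\ell e/\ell f)\,f$, so that $\tilde f-e\in\ker\ell$. Let $\eta(f)$ be the unique solution in $\ker\ell$ of $(I-J)\eta=\tilde f-e$. We define the *charge* of $f$ by

$$\chi(f)=\varphi(\eta(f)),\qquad\varphi(\eta)=\tfrac12\,\ell\bigl(B(\eta,r)-B(r,\eta)\bigr).$$

In particular $\chi(e_a)=0$.

Fix positive vectors $f_1,\dots,f_K$ and $f'_1,\dots,f'_K$, and let $n=Km$. Let $u$ be the cycle $\tilde f_1e^{m-1}\cdots\tilde f_Ke^{m-1}$, made critical by rescaling its first vector. Let $v$ be obtained likewise from the $f'_s$. We will show that

$$\lim_{m\to\infty}n\,\bigl(\rho(u,v)-1\bigr)=\sum_s\chi(f_s)-\sum_s\chi(f'_s).\tag{6}$$

Below, $m$ is large, constants do not depend on $m$, and $\tilde O$ hides powers of $\log n$.

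### 5.1 A norm on matrices

For vectors we use $|f|=\max_A|f_A|/r_A$, and for maps on vectors the induced norm. For matrices we put

$$\omega(i)=1+(-i\bmod m),\qquad\omega'(j)=1+((j-1)\bmod m),$$

$$\|Y\|=\max_{i,j}\omega(i)\,\omega'(j)\,|Y(i,j)|,\qquad\overline Y=\sum_{i,j}Y(i,j).$$

Since $\omega(k)+\omega'(k)=m+1$, we have $\sum_k1/(\omega(k)\omega'(k))=O(n^{-1}\log n)$. Therefore

$$\|Y*Y'\|\le\tilde O(n^{-1})\,\|Y\|\,\|Y'\|,\qquad|\overline Y|\le\tilde O(1)\,\|Y\|.\tag{7}$$

Let $U$ be the matrix with all entries $r/n^2$. Then $\|U\|\le1$ and $\overline U=r$.

### 5.2 The uniform cycle

Let $X_0$ be the matrix of the critical cycle $e^n$, and let $T_0Y=X_0*Y+Y*X_0$. For $n$-th roots of unity $\zeta$ and $\xi$, the operator $T_0$ acts on the Fourier mode $Y(i,j)=\zeta^i\xi^{-j}f$ by applying $J(\zeta,\xi)$ to $f$. Also $\overline{T_0Y}=J\overline Y$.

All coefficients of $\Phi$ are positive, so the aperiodic case of the Drmota-Lalley-Woods theorem applies. Thus $\Phi$ continues to a disc of radius greater than 1 slit along $[1,\infty)$. Near 1,

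$$\Phi(\zeta)=\Phi(1)-\kappa\sqrt{1-\zeta}+O(|1-\zeta|)$$

for a positive vector $\kappa$. Let $\Delta$ consist of 1 and all $\zeta$ with $|\zeta|\le R_2$ and $|\arg(1-\zeta)|\le3\pi/4$. If $R_2>1$ is close enough to 1, then on $\Delta$

$$|\Phi(\zeta)_A|\le(1-c|1-\zeta|^{1/2})\,\Phi(1)_A.$$

Near 1 this follows from the expansion. Elsewhere it follows by compactness from the strict triangle inequality on the closed unit disc.

The vectors $B(\Phi(1),r)$ and $B(r,\Phi(1))$ are positive and sum to $r$. With $\sigma=|1-\zeta|^{1/2}+|1-\xi|^{1/2}$, we thus have on $\Delta^2$

$$|J(\zeta,\xi)|\le1-c\sigma,\qquad|J(\zeta,\xi)-J|\le C\sigma.\tag{8}$$

For real $\rho\ge1-n^{-3/4}$, define an operator $Q_\rho$ by its action on the Fourier modes, which we call its symbol. For $(\zeta,\xi)\ne(1,1)$ the symbol is $(\rho-J(\zeta,\xi))^{-1}$. At $(1,1)$ it inverts $\rho-J$ on $\ker\ell$ and sends $r$ to 0. Then

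$$Q_\rho(\rho-T_0)Y=Y-(\ell\overline Y)\,U.\tag{9}$$

We claim that for all $Y$, and for $\delta\in\ker\ell$ and $i_0$ divisible by $m$,

$$\|Q_\rho Y\|\le\tilde O(n^{1/2})\,\|Y\|,\qquad\|Q_1[\delta]_{i_0}\|\le C|\delta|.\tag{10}$$

Let $\Delta_n$ be $\Delta$ without the disc $|\zeta-1|<1/n$. Its interior contains all $n$-th roots of unity except 1. Let $h$ be holomorphic on $\Delta_n$, with an arbitrary value at 1. For $0\le s<n$, the residue theorem gives

$$\frac1n\sum_{\zeta^n=1}\zeta^{-s}h(\zeta)=\frac{h(1)}n+\frac1{2\pi\mathrm i}\oint_{\partial\Delta_n}\frac{h(\zeta)\,\zeta^{-s-1}}{1-\zeta^{-n}}\,d\zeta.$$

The denominator is bounded away from zero. Indeed, on the small arc $\zeta=1+\mu/n$ with $|\mu|=1$, and $\zeta^n\to\exp\mu\neq1$ uniformly. On the rest of the boundary $|\zeta|^n\ge1+1/\sqrt2$.

On the two straight segments we have $|\zeta|\ge1+|\zeta-1|/\sqrt2$, so they contribute $O(1/(s+1))$ to $\oint|\zeta|^{-s-1}|d\zeta|$. The two arcs contribute $O(1/n)$ and $O(R_2^{-s})$. The left-hand side is therefore at most $C\sup|h|/(s+1)$ in norm.

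By Fourier inversion,

$$(Q_\rho Y)(i,j)=\sum_{0\le s,t<n}\Gamma(s,t)\,Y(i+s,j-t),$$

where $\Gamma(s,t)$ is the average of $\zeta^{-s}\xi^{-t}$ times the symbol. On $(\Delta_n\cup\{1\})^2$ we have $\sigma\ge n^{-1/2}$ except at $(1,1)$, so the symbol is $O(n^{1/2})$ by (8). At $(1,1)$ it is bounded, as $J$ has spectral radius below 1 on $\ker\ell$. Applying the contour estimate in each variable gives

$$|\Gamma(s,t)|\le\frac{Cn^{1/2}}{(s+1)(t+1)}.$$

Since $\omega(i)\le s+\omega(i+s)$,

$$\sum_s\frac{\omega(i)}{(s+1)\,\omega(i+s)}\le\sum_s\Bigl(\frac1{\omega(i+s)}+\frac1{s+1}\Bigr)=O(\log n).$$

The inequality $\omega'(j)\le t+\omega'(j-t)$ gives the same for $t$. This proves the first bound in (10).

For the second, write $\delta=(I-J)\eta$ with $\eta\in\ker\ell$. For $\rho=1$, the symbol applied to $\delta$ equals $\eta$ at $(1,1)$. Elsewhere it equals

$$\eta+(I-J(\zeta,\xi))^{-1}(J(\zeta,\xi)-J)\,\eta,$$

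which is $O(|\delta|)$ by (8). So $|\Gamma(s,t)\delta|\le C|\delta|/((s+1)(t+1))$. The entry $(i,j)$ of $Q_1[\delta]_{i_0}$ is $\Gamma(s,t)\delta$ with $i+s\equiv i_0$ and $j-t\equiv i_0+1$. For these values $\omega(i)\le s+1$ and $\omega'(j)\le t+1$, which proves the second bound.

### 5.3 Perturbation of the spectral radius

Let $W$ and $W'$ have norm at most $n^{1/10}$, with $X_0+W$ and $X_0+W'$ non-negative. Put $PY=W*Y+Y*W'$, and let $\rho$ be the spectral radius of $T_0+P$. We show that, uniformly in $W$ and $W'$,

$$n(\rho-1)=\ell B(\overline W,r)+\ell B(r,\overline{W'})+o(1).\tag{11}$$

Assume first that $\rho\ge1-n^{-3/4}$. By Perron-Frobenius there is $Y\ne0$ with $(\rho-T_0)Y=PY$. By (7), $P$ has norm $\tilde O(n^{-9/10})$. So (9) and (10) give

$$\|Y-(\ell\overline Y)U\|\le\tilde O(n^{-2/5})\,\|Y\|.$$

Hence $\ell\overline Y\ne0$. We scale $Y$ so that $\ell\overline Y=1$, and then $\|Y-U\|=\tilde O(n^{-2/5})$. Summing the entries of the eigenvector equation and applying $\ell$ yields

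$$\rho-1=\ell\,\overline{PY}=\ell\,\overline{PU}+\tilde O(n^{-13/10}).$$

As $\overline{PU}=(B(\overline W,r)+B(r,\overline{W'}))/n$, we obtain (11). We also obtain $|\rho-1|=\tilde O(n^{-9/10})$.

To remove the assumption, replace $P$ by $tP$ for $0\le t\le1$. The spectral radius is continuous in $t$ and starts at 1. Whenever it is at least $1-n^{-3/4}$, we have just shown that it is at least $1-n^{-3/4}/2$. So the assumption holds for all $t$.

### 5.4 Inside weights of a sparse cycle

It remains to estimate $X_u-X_0$. Put $\delta_s=\tilde f_s-e$ and $\eta=\sum_s\eta(f_s)$. For $0\le t\le1$, replace each $\tilde f_s$ by $e+t\delta_s$, and multiply the first vector by the scalar $\gamma$ that makes the cycle critical. Write the resulting matrix of inside weights as $X_0+W$. By Section 4, $W$ is continuous in $t$, and it is zero at $t=0$. Subtracting the two instances of (4) gives

$$(I-T_0)W=\sum_s[t\delta_s]_{(s-1)m}+(\gamma-1)[e+t\delta_1]_0+W*W.\tag{12}$$

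Suppose that $\|W\|\le n^{1/10}$, so that $\|W*W\|=\tilde O(n^{-4/5})$. Summing the entries of (12) and applying $\ell$ gives

$$0=(\gamma-1)\,\ell e+\ell\,\overline{W*W},$$

so $\gamma-1=\tilde O(n^{-4/5})$. Now apply $Q_1$ to (12). With $\tau=\ell\overline W$, we find

$$W=\tau U+\sum_sQ_1[t\delta_s]_{(s-1)m}+W_1,\qquad\|W_1\|=\tilde O(n^{-3/10}).\tag{13}$$

In particular, $\overline W=\tau r+t\eta+o(1)$.

The cycle is critical, so (11) applies with $W'=W$ and $\rho=1$. It gives

$$\ell B(\overline W,r)+\ell B(r,\overline W)=o(1).\tag{14}$$

Since $\ell B(r,r)>0$, this forces $\tau=O(1)$. By (13) and (10) we then have $\|W\|\le C$, with $C$ independent of $t$ and $m$. For large $m$, the continuous function $\|W\|$ thus avoids the interval $(C,n^{1/10}]$. It starts at zero, so all the above estimates hold at $t=1$.

At $t=1$, the first term of (14) minus the second is $2\varphi(\eta)+o(1)$, because $\tau$ cancels. Hence

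$$\ell B(\overline W,r)\to\sum_s\chi(f_s),\qquad\ell B(r,\overline W)\to-\sum_s\chi(f_s).$$

The same holds for $W'=X_v-X_0$ with the $f'_s$. Substitution in (11) proves (6).

## 6 Analyticity of the Kullback-Leibler distance

We now combine the previous sections. Let $G$ be dense, with at least two nonterminals and with distinct terminals $a$, $b$ and $b'$. Suppose that $G$ is zero-free at an admissible $p$. Then (2) holds on an open complex ball $\Omega$ about $p$, whose real points we may take to be positive. We make three small changes to $p$, staying among the real points of $\Omega$.

First we arrange that $\varphi\ne0$. For distinct nonterminals $A$ and $A'$, add $t(f_Af'_{A'}-f_{A'}f'_A)$ to every component of $B(f,f')$. This leaves $B(f,f)$ unchanged. As $\Phi=\zeta e+B(\Phi,\Phi)$, it also leaves $e$, $\Phi$, $J$, $\ell$ and $r$ unchanged. It adds to $\varphi(\eta)$ a positive multiple of $t(\eta_Ar_{A'}-\eta_{A'}r_A)$, so there are arbitrarily small $t$ for which $\varphi\ne0$.

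Since $\varphi(r)=0$, the functional $\varphi$ is then non-zero on $\ker\ell$. The map $f\mapsto\eta(f)$ from positive vectors to $\ker\ell$ is open. Hence $\chi$ is an open map.

Second, we move $e_b$ and $e_{b'}$ so that their charges are non-zero rationals. There are then integers $j>0$ and $j'\ne0$ with

$$j\,\chi(e_b)+j'\chi(e_{b'})=0.\tag{15}$$

We form two lists of $K=j+|j'|$ terminals. The first receives $j$ copies of $b$. We put $|j'|$ copies of $b'$ in the first list if $j'>0$, and in the second otherwise. All remaining places are filled with $a$. For these lists, the limit in (6) is the left-hand side of (15).

Third, we fix all weights except $e_b$. As $\chi$ is open, there are nearby values $e_b^+$ and $e_b^-$ at which the left-hand side of (15) is positive and negative, respectively. By (6) we can fix $m$ so that $\rho(u,v)>1$ at $e_b^+$ and $\rho(u,v)<1$ at $e_b^-$. By continuity, the latter holds on a real neighbourhood of $e_b^-$.

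Up to scalars, which do not affect $g_{kl}$, the cycles $u$ and $v$ are now fixed strings of terminals. By (2), the functions $g_{kl}$ of $e_b$ are holomorphic and uniformly bounded on the corresponding slice of $\Omega$. By (5), they tend to zero on a real neighbourhood of $e_b^-$. Montel's theorem and the identity theorem imply that they tend to zero on the whole slice. This contradicts (5) at $e_b^+$.

So $G$ is zero-free at no admissible $p$, and Theorem 1 applies. Note also that for fixed $q$ the cross-entropy is analytic in $p$, since $\sum_wx(w)\log q(w)$ converges uniformly near $p$ by (1). We obtain our main result.

**Theorem 2.** *Let $G$ be the dense grammar with at least two nonterminals and at least three terminals. On admissible weightings, each of the following functions is infinitely differentiable everywhere and analytic nowhere:*

- *the entropy $p\mapsto H(G_p)$;*
- *the distance $p\mapsto D(G_p\|M_q)$, for every fixed admissible PFA or PCFG $M_q$ with $L(G)\subseteq L(M)$;*
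- *the functions $(p',p)\mapsto H(G'_{p'}\|G_p)$ and $(p',p)\mapsto D(G'_{p'}\|G_p)$, for every automaton or grammar $G'$ with language $\Sigma^+$.*

This excludes closed forms in a broad sense. Consider any finite expression built from real constants, arithmetic, real exponentials and logarithms, least solutions of polynomial systems, and case distinctions by inequalities. It defines a function in the real exponential field. Every such function on an open domain is analytic on a dense open subset (van den Dries and Miller, 1994). Hence no such expression agrees with a function of Theorem 2 on a non-empty open set. The cross-entropy formula of (Nederhof and Satta, 2004) is of this kind.

Dense automata behave in the opposite way, by the contraction argument of (Peres, 1992; Han and Marcus, 2006). For a dense automaton, the weight of a string is a component of $P_{a_1}\cdots P_{a_h}f$, where the matrices $P_a$ and the vector $f$ are positive. Let $\mu$ be the ratio of the least to the greatest entry of these matrices, and choose $\delta>0$ with $(1-\mu)\delta<\arctan\delta$. Let $\mathcal C$ consist of the non-zero complex multiples of vectors whose components have positive real parts and slopes $\mathrm{Im}/\mathrm{Re}$ in $[-\delta,\delta]$.

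Multiplication by $P_a$ replaces these slopes by weighted averages of them, and the averages share a common part of total weight $\mu$. The new slopes, and hence the new arguments, lie in an interval of length $2(1-\mu)\delta$. A relative change of at most $\varepsilon$ in the entries of $P_a$ changes each resulting component by a relative amount of at most $\varepsilon\sqrt{1+\delta^2}$.

So all complex matrices close enough to the $P_a$ preserve $\mathcal C$, and $\mathcal C$ contains all vectors close to $f$. Dense automata are therefore zero-free. By Theorem 1, their entropy, and the KL distance between two of them, are analytic at all admissible weightings.

## 7 Conclusions

For admissible weightings and $L(G)\subseteq L(M)$, the KL distance is always smooth. It is jointly analytic exactly where the complex zeros of the string probabilities do not accumulate. For dense automata they accumulate nowhere. For dense grammars with at least two nonterminals and three terminals they accumulate everywhere. The lack of a closed form for the entropy thus already affects one fixed grammar with fourteen rules, independently of any question of decidability.

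Two nonterminals are necessary, since with one nonterminal every $x(w)$ is a monomial. We do not know whether two terminals suffice, as our proof balances two charges against a third terminal. The last item of Theorem 2 concerns joint analyticity, and we leave open the case in which the source $G'_{p'}$ is held fixed.
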